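# Smallest over-approximations of weakly-hard constraints for verifying scalar and positive control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weakly-hard constraint AnyMiss$(m,k)$ allows at most $m$ deadline misses in any $k$ consecutive jobs. Its minimal automaton has $\binom km$ states, and the compressed acceptors of de Maeyer, Hermanns and Maggio keep at least $\binom{k-1}{m-1}$. This paper asks how many states an over-approximation needs in order to certify the stability of one given control system. We study systems whose hit and miss matrices have strictly positive entries, which are nominally stable and can be destabilized by misses. Such a system has a critical number $\kappa$ of hits per miss. Let $\sigma=k-m-\kappa m$ be the number of spare hits in a window, and assume $1\le\sigma\le m$. For scalar systems the answer depends on the arithmetic of $\kappa$. It is $\Theta(m^{3/2}/\sqrt\sigma)$ for badly approximable $\kappa$, and $\Theta(m^2/\sigma)$ for rational $\kappa$ when $\sigma\ge\ln m$. For almost every two-dimensional system of this kind with positive determinants, it is either $\Theta(m)$ or $m^{3/2+o(1)}/\sqrt\sigma$, and the sign of the determinant of the commutator decides which. The same alternative holds in every dimension under an arithmetic assumption on $\kappa$ and a zero-entropy assumption on the worst-case traces. Our automata are deterministic, and our lower bounds also cover nondeterministic ones.

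## 1 Introduction

Control tasks on shared platforms occasionally miss deadlines. Weakly-hard constraints [1] describe which patterns of misses can occur. To verify stability under such a constraint, one combines an automaton for the constraint with the closed-loop matrices and bounds a joint spectral radius [2]. For AnyMiss$(m,k)$ the minimal automaton has $\binom km$ states [3], which limits what can be verified.

De Maeyer, Hermanns and Maggio [4] replace this automaton by a smaller one, Trim$(m,k,c)$, that accepts more traces. Their experiments show that the compression can make verification much cheaper. They also warn that it may destroy the stability proof for systems close to instability. This raises a question: for a given system, how far can any compression go before the proof is lost? The Trim family cannot settle it. All its members have at least $\binom{k-1}{m-1}$ states, which is exponential in $m$ when $k/m>1$ is fixed.

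This paper gives matching upper and lower bounds for several classes of systems with positive matrices. Let $\kappa$ be the supremum of the ratio of hits to misses over the periodic traces that cause exponential growth, and let $\sigma=k-m-\kappa m>0$.

- For scalar systems, a token bucket is an optimal over-approximation, up to constant factors in the size and in $\sigma$, as long as its size is $O(m^2/\ln m)$. That size is of order $m$ times the least denominator of a fraction in $(\kappa,\kappa+\sigma/m]$ (Theorem 3.4).
- In any dimension we identify two kinds of systems. *Rigid* systems with irrational $\kappa$ need $\Theta(m)$ states. *Flexible* systems with $\kappa$ of Roth type need $m^{3/2+o(1)}/\sqrt\sigma$ states for $1\le\sigma\le m$. If $\kappa$ is irrational and the worst-case traces have zero entropy, there is no third kind (Theorems 3.9–3.11).
- For almost every two-dimensional system with positive determinants, the sign of one polynomial in the matrix entries decides between the two laws (Theorem 4.1 and Proposition 4.2).

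Several ingredients are known. A bound on the miss rate is a classical sufficient condition for stability [5, 6]. Token buckets come from network calculus [7], and their automata are studied in [8]. Our critical words adapt the Mather sets of [9], and Lemma 3.1 is a convexity statement in the spirit of [10]. That the extremal traces of suitable $2\times2$ pairs are constant or Sturmian is also known [11, 12], and we prove the version we need. The contribution here is the determination of the number of states, and above all the lower bounds, which hold for every over-approximation.

Section 2 states the problem. Section 3 presents the automata and the lower bounds, Section 4 treats two-dimensional systems and compares sizes, and Section 5 concludes. Appendices A, B and C contain the remaining proofs.

## 2 Background and problem statement

A closed-loop system is a pair $(\Phi_0,\Phi_1)$ of real $d\times d$ matrices, where $0$ stands for a miss and $1$ for a hit. We use row vectors, so that
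$$x_t=x_{t-1}\Phi_{a_t},\qquad a_t\in\{0,1\},$$
and a trace $w=a_1\cdots a_n$ acts by $\Phi_w=\Phi_{a_1}\cdots\Phi_{a_n}$. We write $|w|$, $|w|_0$ and $|w|_1$ for its length and its numbers of zeros and ones.

**Definition 2.1 (Admissible word).** Let $1\le m<k$ and $h=k-m$. A word is *admissible* for AnyMiss$(m,k)$ if each of its factors of length at most $k$ has at most $m$ zeros.

Equivalently, every factor with $m+1$ zeros has at least $h$ ones.

**Lemma 2.2.**
(i) If $|w|_0\le m$ and $|w|_1\ge h$, then every power of $w$ is admissible.
(ii) If $0\le r\le h/m$, then every admissible $v$ satisfies $r|v|_0-|v|_1\le rm$.

*Proof.* (i) A factor with $m+1$ zeros is longer than $w$, so it contains a cyclic shift of $w$. (ii) If $|v|_0=im+j$ with $1\le j\le m$, then $|v|_1\ge ih\ge irm$. The case $|v|_0=0$ is trivial. ∎

Automata are finite and may be nondeterministic, and all their states are accepting. Closed walks are nonempty, and we identify a walk with its label when counting letters. The spectral radius is denoted by $\operatorname{sr}$.

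**Definition 2.3 (Certificate).** An automaton $\mathcal T$ is a *certificate* for the system under AnyMiss$(m,k)$ if it accepts every admissible word and
$$\rho(\mathcal T):=\sup\{\operatorname{sr}(\Phi_w)^{1/|w|}: w\text{ labels a closed walk of }\mathcal T\}<1 .$$

For a deterministic automaton with adjacency matrices $\Pi_0,\Pi_1$, the Berger–Wang formula [13] gives $\rho(\mathcal T)=\operatorname{jsr}(\Pi_0\otimes\Phi_0,\Pi_1\otimes\Phi_1)$. So this is the stability test used in [4].

**Definition 2.4 (Positive system).** A system is *positive* if all entries of $\Phi_0$ and $\Phi_1$ are strictly positive, $\operatorname{sr}(\Phi_1)<1$, and $\operatorname{sr}(\Phi_w)>1$ for some $w$. For such a system put
$$W(w)=\ln\operatorname{sr}(\Phi_w),\qquad \kappa=\sup\Big\{\frac{|w|_1}{|w|_0}:W(w)>0\Big\},\qquad D(w)=\kappa|w|_0-|w|_1 .$$
We call $\kappa$ the *critical ratio* and $\sigma=h-\kappa m$ the *slack*.

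Any two entries of a nonempty product $\Phi_w$ have uniformly bounded ratio. All entries are therefore within a constant factor of $\operatorname{sr}(\Phi_w)$, and
$$W(uv)=W(u)+W(v)+O(1).\tag{1}$$
It follows that $\kappa>0$. Moreover $\kappa<\infty$, because $\Phi_1$ is a contraction in some norm.

**Notation.** Constants depend only on the system, and on $\varepsilon$ where one appears. The number $\kappa$ is of *Roth type* if, for every $\varepsilon>0$, all fractions satisfy $|\kappa-p/q|\ge c_\varepsilon q^{-2-\varepsilon}$ with $c_\varepsilon>0$. It is *badly approximable* if this holds with $\varepsilon=0$. Almost every real number is of Roth type, and quadratic irrationals are badly approximable [14].

Let $q(\delta)$ be the least denominator of a fraction in $(\kappa,\kappa+\delta]$. Always $q(\delta)\le\lceil1/\delta\rceil$, and as $\delta\to0$,
$$q(\delta)=\begin{cases}\Theta(\delta^{-1})&\kappa\text{ rational},\\ \Theta(\delta^{-1/2})&\kappa\text{ badly approximable},\\ \delta^{-1/2+o(1)}&\kappa\text{ of Roth type}.\end{cases}\tag{2}$$
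The lower bounds follow from the definitions. For the last two upper bounds, every second convergent $p_j/q_j$ lies in $(\kappa,\kappa+q_j^{-2})$, and $q_{j+1}=O(q_j)$, respectively $q_{j+1}\le q_j^{1+o(1)}$.

### 2.1 Problem statement

Fix a positive system, and let $N(m,k)$ be the least number of states of a certificate. We want to

1. construct small certificates,
2. prove that no over-approximation is substantially smaller, and
3. read the growth of $N(m,k)$ from the matrices.

We assume $\sigma>0$ throughout. To first order this is the whole stable region. Indeed, fix $r<\kappa$ and a word $w$ with $W(w)>0$ and $|w|_1>r|w|_0$. If $h\le rm$ and $m$ is large, then Lemma 2.2(i) applies to $w^{\lfloor m/|w|_0\rfloor}$, and the system is unstable.

## 3 Finding the smallest certificate

We first give a certificate that works for every positive system. We then determine when it can be improved.

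### 3.1 The bucket automaton

**Lemma 3.1.** For every positive system there is $\beta>0$ such that $W(w)\le\beta D(w)$ for all $w$.

*Proof.* See Appendix A. ∎

We fix one such $\beta$ from now on.

**Definition 3.2 (Bucket automaton).** For positive integers $p,q$, the automaton $\mathcal B_{m,p,q}$ has states $0,\dots,mp$ and initial state $0$. A hit takes $s$ to $\max(s-q,0)$. A miss takes $s$ to $s+p$, provided that $s+p\le mp$.

**Theorem 3.3.** For a positive system, $\mathcal B_{m,p,q}$ is a certificate whenever $\kappa<p/q\le h/m$. There are constants $c_1,c_2>0$ such that, for $\sigma>0$,
$$c_1m\le N(m,k)\le c_2\,m\,q(\sigma/m).$$

*Proof.* The state reached on a word is the maximum of $p|v|_0-q|v|_1$ over its suffixes $v$. On admissible words this is at most $mp$ by Lemma 2.2(ii), so they are accepted.

A closed walk $w$ satisfies $q|w|_1\ge p|w|_0$. Hence
$$W(w)\le\beta D(w)\le-\beta\,\frac{p-\kappa q}{p+q}\,|w| ,$$
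and $\rho(\mathcal B_{m,p,q})<1$. The choice $q=q(\sigma/m)$, $p=\lfloor\kappa q\rfloor+1$ gives the upper bound.

For the lower bound, fix $b$ with $W(b)>0$ and let $j=\lfloor m/|b|_0\rfloor$. A certificate has a path labelled $b^j$. The states reached after $b^0,\dots,b^j$ are distinct, because no power of $b$ labels a closed walk. ∎

In particular, if $h/m\ge\kappa+\varepsilon$ for a fixed $\varepsilon>0$, then $N(m,k)=\Theta(m)$ regardless of $k$. It remains to understand what happens closer to the stability boundary.

### 3.2 Scalar systems

Let $\Phi_0=g_0>1$ and $\Phi_1=g_1\in(0,1)$. Then $\kappa=\ln g_0/\ln(1/g_1)$, and the system is stable exactly when $\sigma>0$.

**Theorem 3.4.** For every scalar positive system there are $c_1,c_2>0$ such that, for $m\ge2$ and $\sigma>0$,
$$c_1\,m\,\min\Big\{q\Big(\frac{c_2\sigma}m\Big),\frac m{\ln m}\Big\}\ \le\ N(m,k)\ \le\ c_2\,m\,q\Big(\frac\sigma m\Big).$$

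*Proof.* The upper bound is Theorem 3.3. For the lower bound, see Appendix B. ∎

Intuitively, a certificate must keep track of $D$ with a total error of $O(\sigma)$ per window. A trace can hold $D$ near any of $\Theta(m)$ levels. Following it there with few states requires short cycles, and a short cycle is accurate only if a fraction with small denominator lies just above $\kappa$.

Combining the theorem with (2) gives explicit orders.

**Corollary 3.5.** For a scalar positive system,
$$N(m,k)=\begin{cases}\Theta(m^{3/2}/\sqrt\sigma)&\kappa\text{ badly approximable},\ 1\le\sigma\le m,\\ m^{3/2+o(1)}/\sqrt\sigma&\kappa\text{ of Roth type},\ 1\le\sigma\le m,\\ \Theta(m^2/\sigma)&\kappa\text{ rational},\ \ln m\le\sigma\le m.\end{cases}$$

Here and below, $o(1)$ tends to zero as $m\to\infty$, uniformly in $\sigma$.

**Remark 3.6.** Consider all systems, of any dimension and with entries of any sign, that satisfy $\|\Phi_0\|\le g_0$ and $\|\Phi_1\|\le g_1$ in some operator norm. An automaton certifies all of them if and only if it certifies the scalar system $(g_0,g_1)$. Theorem 3.4 therefore also bounds the smallest over-approximation that can be chosen from the two gains alone.

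### 3.3 Rigid and flexible systems

In higher dimensions the order of hits and misses matters. A trace may fall short of the growth allowed by Lemma 3.1, and a certificate can use this shortfall to pay for rounding errors. We measure it by
$$\operatorname{cost}(w)=D(w)-W(w)/\beta\ \ge0 .$$

**Definition 3.7 (Critical graph).** A word $p$ is *costly* if there is $\gamma>0$ such that, for every nonempty $w$, $\operatorname{cost}(w)$ is at least $\gamma$ times the number of occurrences of $p$ per period of $\cdots www\cdots$. Otherwise $p$ is *critical*.

For $n\ge1$, the graph $G_n$ has the words of length $n$ as vertices. Each critical word $a_0\cdots a_n$ gives an edge from $a_0\cdots a_{n-1}$ to $a_1\cdots a_n$, labelled $a_n$.

**Definition 3.8 (Rigid, flexible).** A positive system is

- *rigid* if, for some $n$, any two closed walks in the same strongly connected component of $G_n$ have the same proportion of zeros;
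- *flexible* if every $G_n$ has closed walks $u,v,z_+,z_-$ of length $e^{o(n)}$ such that $u$ and $v$ start at the same vertex and have different proportions of zeros, and $D(z_+)>0>D(z_-)$.

**Theorem 3.9.** A rigid system with irrational $\kappa$ has $N(m,k)=\Theta(m)$, uniformly for $\sigma>0$. The upper bound is attained by a deterministic automaton.

*Proof.* The lower bound is in Theorem 3.3. For the upper bound, take $n$ from the definition of rigidity.

*Defects.* Reading a letter $a$ changes the last $n$ letters from a word $y$ to a word $y'$. Call this step *regular* if it is an edge inside a strongly connected component of $G_n$, and a *defect* otherwise. A walk in $G_n$ changes component fewer than $2^n$ times, and a closed walk never does. So the number $J$ of defects per period of $w$ is at most $2^n$ times the number of costly factors of length $n+1$ per period. There is therefore $\gamma\in(0,1]$ with
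$$\operatorname{cost}(w)\ge\gamma J\quad\text{for all }w.\tag{3}$$

*Grids.* In a component $\Gamma$ that contains an edge, all closed walks satisfy $D(w)=\delta_\Gamma|w|$ for one number $\delta_\Gamma$. It is nonzero because $\kappa$ is irrational. Hence there is a function $\psi$ on the vertices such that $D(a)=\delta_\Gamma+\psi(y')-\psi(y)$ on the edges of $\Gamma$.

Choose $\varepsilon_\Gamma\in(0,\gamma/2]$ with $\delta_\Gamma\in\varepsilon_\Gamma\mathbb Z$, and put $Z_y=\psi(y)+\varepsilon_\Gamma\mathbb Z$ for $y\in\Gamma$. For the remaining vertices put $Z_y=(\gamma/2)\mathbb Z$. On a regular step, adding $D(a)$ maps $Z_y$ onto $Z_{y'}$.

*The automaton.* Write $\lfloor\cdot\rfloor_y$ for rounding down to $Z_y$. The states are the $O(m)$ pairs $(y,z)$ with $z\in Z_y\cap(-1,\kappa m]$. The initial state is $(1^n,\lfloor0\rfloor_{1^n})$. The letter $a$ takes $(y,z)$ to $(y',z')$, where
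$$z'=\lfloor\max(z+D(a),0)\rfloor_{y'},$$
provided that $z'\le\kappa m$. By induction, $z$ is at most the maximum of $D$ over the suffixes of the input. By Lemma 2.2(ii), every admissible word is accepted.

*Stability.* The quantity $z'-z-D(a)$ is nonnegative on regular steps and at least $-\gamma/2$ on defects. Consider a closed walk $w$ with $J$ defects, and let $\Lambda$ be the sum of this quantity over its regular steps. Summing over the walk gives $D(w)\le\gamma J/2-\Lambda$. By (3),
$$W(w)/\beta\le-\gamma J/2-\Lambda .$$
A run of $t$ regular steps in $\Gamma$ has $|\delta_\Gamma|t\le\kappa m+1+2\max|\psi|+\Lambda'$, where $\Lambda'$ is its share of $\Lambda$. If $J=0$, then $|\delta_\Gamma||w|=\Lambda$. In all cases $|w|=O(mJ+\Lambda)$. Thus $W(w)/|w|$ is bounded above by a negative number independent of $w$. ∎

For flexible systems, the bucket is optimal up to a factor $m^{o(1)}$.

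**Theorem 3.10.** A flexible system with $\kappa$ of Roth type has
$$N(m,k)=m^{3/2+o(1)}/\sqrt\sigma\qquad(1\le\sigma\le m).$$

*Proof.* The upper bound follows from Theorem 3.3 and (2). For the lower bound, see Appendix B. ∎

**Theorem 3.11.** Consider a positive system with irrational $\kappa$ that has at most $e^{o(n)}$ critical words of length $n$. Then it is rigid or flexible. If $\kappa$ is of Roth type, then on the range $1\le\sigma\le m$ either $N(m,k)=\Theta(m)$ or $N(m,k)=m^{3/2+o(1)}/\sqrt\sigma$.

*Proof.* See Appendix A. ∎

## 4 Explicit results

We now turn to the third item of the problem statement, and then compare the sizes with those in [4].

### 4.1 Two-dimensional systems

In dimension two there is a direct test, which needs no assumption on the critical words.

**Theorem 4.1.** Consider a positive system with $d=2$ and $\kappa$ of Roth type, and let $M=\Phi_0\Phi_1-\Phi_1\Phi_0$.

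(i) If $\det M>0$, then $N(m,k)=\Theta(m)$, uniformly for $\sigma>0$.

(ii) If $\det M\le0$, $\det\Phi_0>0$ and $\det\Phi_1>0$, then $N(m,k)=m^{3/2+o(1)}/\sqrt\sigma$ for $1\le\sigma\le m$.

*Proof.* See Appendix C. ∎

**Proposition 4.2.** In every dimension, $\kappa$ is of Roth type for Lebesgue-almost every positive system.

*Proof.* See Appendix A. ∎

Both laws therefore occur on sets of positive measure. Almost every system near
$$\Phi_0=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad\Phi_1=\frac14\begin{pmatrix}1&1\\1&2\end{pmatrix}$$
falls under (i), and almost every system near
$$\Phi_0=\begin{pmatrix}2&3\\1&2\end{pmatrix},\qquad\Phi_1=\frac15\begin{pmatrix}2&1\\3&2\end{pmatrix}$$
falls under (ii).

### 4.2 Comparing the sizes

Table 1 lists the sizes for $k=\lceil(1+\kappa)m\rceil+1$, that is, for $1\le\sigma<2$.

**Table 1.** Number of states close to the stability boundary.

| Automaton | States |
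|---|---|
| Minimal acceptor [3], or any Trim$(m,k,c)$ [4] | $2^{\Theta(m)}$ |
| Smallest certificate: scalar, $\kappa$ rational | $\Omega(m^2/\ln m)$ and $O(m^2)$ |
| Smallest certificate: scalar, $\kappa$ badly approximable | $\Theta(m^{3/2})$ |
| Smallest certificate: flexible, $\kappa$ of Roth type | $m^{3/2+o(1)}$ |
| Smallest certificate: rigid, $\kappa$ irrational | $\Theta(m)$ |

For example, take $\kappa=\sqrt2$ and AnyMiss$(100,243)$. Since $\sqrt2<10/7\le143/100$, a bucket with $1001$ states is a certificate, while every Trim automaton has more than $10^{60}$ states.

For AnyMiss$(2,300)$, every Trim automaton has at least $597$ states. A positive system with $\kappa<149$ has a certificate with $2\lfloor\kappa\rfloor+3\le299$ states. Our certificates use information about the system, whereas Trim is built from the constraint alone.

## 5 Conclusion

For positive systems and positive slack, $O(m^2)$ states always suffice to over-approximate AnyMiss$(m,k)$ without losing the stability proof, since $q(\sigma/m)\le m$. For the classes treated here we have determined how many are necessary. The answer depends on the rational approximations of the critical ratio, and on whether worst-case traces can change their miss rate at negligible cost.

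The results concern the number of states. We have not measured the running time of joint spectral radius algorithms on these automata. We leave open the logarithmic gap in Theorem 3.4, non-scalar systems with $\sigma\le0$, and systems with entries of both signs beyond Remark 3.6. We also do not know whether almost every positive system of dimension at least three is rigid or flexible.

## A The structure of positive systems

### Proof of Lemma 3.1

Suppose that a combination of points $(D(u_i),W(u_i))$ with positive integer coefficients $n_i$ lies in the open quadrant $\{D<0<W\}$. By (1), the word $u_1^{jn_1}\cdots u_r^{jn_r}$ then has $D<0<W$ for large $j$. This contradicts the definition of $\kappa$.

By scaling and density, the convex cone generated by all the points $(D(w),W(w))$ avoids the quadrant. Separation gives $\beta_1,\beta_2\ge0$, not both zero, with $\beta_2W(w)\le\beta_1D(w)$ for all $w$. Since $D(1)<0$, we have $\beta_2>0$. Since $W$ takes a positive value, we have $\beta_1>0$. Take $\beta=\beta_1/\beta_2$. ∎

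### Cost and the critical graph

**Lemma A.1.** There are $K>0$ and $\theta\in(0,1)$ with the following property. If $n\ge1$ and $\cdots www\cdots$ has $\nu$ occurrences per period of costly words of length $n+1$, then
$$\operatorname{cost}(w)\le K\theta^n|w|+K\nu .$$

*Proof.* Put $\Psi_a=e^{-\beta D(a)}\Phi_a$. Then $\operatorname{sr}(\Psi_w)=e^{-\beta\operatorname{cost}(w)}\le1$, so by positivity the products $\Psi_w$ are bounded. For a positive vector $x$, let $V(x)=\sup_v\|x\Psi_v\|_1$, where $v$ ranges over all words, including the empty one. The function $V$ is finite, monotone and homogeneous, and $V(x\Psi_a)\le V(x)$. Hence
$$\chi(x,a)=\frac1\beta\ln\frac{V(x)}{V(x\Psi_a)}\ge0 .$$
If $t_1x\le x'\le t_2x$, then $|\chi(x,a)-\chi(x',a)|\le\beta^{-1}\ln(t_2/t_1)$. So $\chi$ is Lipschitz in Hilbert's projective metric.

Let $x_0$ be the left Perron vector of $\Psi_w$, and follow its trajectory $x_t=x_{t-1}\Psi_{a_t}$ along the periodic word. The numbers $\chi_t=\chi(x_{t-1},a_t)$ are periodic, and their sum over a period is $\operatorname{cost}(w)$.

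A strictly positive matrix maps the positive cone to a set of finite projective diameter, and contracts the metric by a factor less than one [15]. Consequently $\chi_t\le K$. Moreover, consider two positions, in the same or in different periodic words, at which the same word $p$ of length $n+1$ ends. Their values $\chi_t$ differ by at most $K\theta^n$.

If $p$ is critical, the infimum of these values is zero, since a positive infimum would make $p$ costly. So $\chi_t\le K\theta^n$ wherever a critical word of length $n+1$ ends. ∎

**Lemma A.2.** Let $\kappa$ be irrational, and let $w_j$ satisfy $W(w_j)>0$ and $|w_j|_1/|w_j|_0\to\kappa$. Let $\mu$ be a weak limit point of the uniform measures on the shift orbits of $\cdots w_jw_j\cdots$. Then every word of positive $\mu$-measure is critical. For each $n$, the edges of $G_n$ of positive measure contain simple cycles $z_+,z_-$ with $D(z_+)>0>D(z_-)$.

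*Proof.* We have $0\le\operatorname{cost}(w_j)<D(w_j)=o(|w_j|)$. So costly words have measure zero, and the mean of $D$ per letter under $\mu$ is zero. The measures of the words of length $n+1$ thus form a nonzero circulation on $G_n$ with total $D$ equal to zero. Decompose it into simple cycles. No cycle has $D=0$, since $\kappa$ is irrational, so both signs occur. ∎

**Lemma A.3.** Suppose that a strongly connected labelled graph with $r$ vertices has two closed walks with different proportions of zeros. Then it has two such walks of length at most $2r$ that start at the same vertex.

*Proof.* Closed walks decompose into simple cycles, so two simple cycles have different proportions. Take a closed walk of length at most $2r$ that meets both. Its proportion differs from that of at least one of them. ∎

### Proof of Theorem 3.11

The edges of $G_n$ touch at most $e^{o(n)}$ vertices. If the system is not rigid, Lemma A.3 applies to some component of every $G_n$ and gives $u$ and $v$. Lemma A.2 gives $z_+$ and $z_-$. So the system is flexible. The last claim follows from Theorems 3.9 and 3.10. ∎

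### Proof of Proposition 4.2

Let $\kappa(t)$ be the critical ratio of $(e^t\Phi_0,\Phi_1)$, on the half-line of $t$ for which this is a positive system. Let $t'<t$ lie in this half-line. Lemma 3.1, applied at $t$, gives $\beta>0$ with
$$W(w)+t|w|_0\le\beta\big(\kappa(t)|w|_0-|w|_1\big).$$
The word $w=1$ shows that $\beta\le|W(1)|$. If $W(w)+t'|w|_0>0$, the inequality gives $|w|_1/|w|_0<\kappa(t)-(t-t')/\beta$. Therefore
$$t-t'\le|W(1)|\,\big(\kappa(t)-\kappa(t')\big).$$
So $t\mapsto\kappa(t)$ is injective with a Lipschitz inverse, and preimages of null sets are null. The critical ratio is a measurable function of the matrices, being a countable supremum. Fubini's theorem, in polar coordinates for $\Phi_0$, completes the proof. ∎

## B The lower bounds

Both proofs assign a real level to each state of a certificate.

**Lemma B.1.** Let $\mathcal T$ accept every admissible word. Fix a finite set of nonempty words, called *pieces*, with real weights $\omega$. Assume that every concatenation of pieces that labels a closed walk has total weight at most zero. Then there is a function $\varphi$ on the states with the following properties.

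(i) A path from $s$ to $s'$ labelled by a piece $p$ has *loss* $\varphi(s')-\varphi(s)-\omega(p)\ge0$.

(ii) Let $w$ be a concatenation of pieces with $|w|_0=m$, $|w|_1=h$ and total weight greater than $-\Lambda$. Then some path labelled $w$ has total loss less than $\Lambda$.

*Proof.* Let $\varphi(s)$ be the largest weight of a possibly empty sequence of pieces that labels a path ending in $s$. It exists by the assumption, and (i) follows.

By Lemma 2.2(i), $w^j$ labels a path for every $j$. The total loss of this path is $-j$ times the weight of $w$, plus a term bounded in $j$. For large $j$ it is less than $j\Lambda$, so one of the $j$ copies has loss less than $\Lambda$. ∎

### Proof of the lower bound in Theorem 3.4

Let $\mathcal T$ be a certificate with $N$ states. All its closed walks have $D<0$. Apply Lemma B.1 with the two letters as pieces and $\omega=D$.

*Parameters.* Put
$$A=3+\frac3\kappa,\qquad\lambda=\frac{\min(1,\kappa)}{A+1},\qquad\delta=\frac{c_2\sigma}m,\quad\text{where } c_2\ge\frac{8(\kappa+2)}\lambda .$$
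If $\delta\ge1$ or $m$ is bounded, the linear bound of Theorem 3.3 suffices. So assume that $\delta<1$ and $m$ is large. We may also assume $N\le m^2$. Let
$$Q=\min\Big\{q(\delta),\Big\lfloor\frac{\lambda m}{8\ln m}\Big\rfloor\Big\},\qquad\tau=\frac{\delta Q}{\kappa+2},$$
and let $n$ be the largest even integer with $nQ\le\lambda m$. Then $nQ\ge\lambda m/2$ and $Q\le2/\delta$. Hence
$$2^n\ge m^2\ge N,\qquad\tau\le1,\qquad n\ge n\tau\ge4\sigma.\tag{4}$$

*Paths with small loss visit many states.* Let $y$ be a closed walk with $|y|<Q$. Its loss is $-D(y)>0$. Since $|y|_0<q(\delta)$, this loss is at least $\delta|y|_0$. From $|y|=-D(y)+(\kappa+1)|y|_0$ we obtain
$$-D(y)\ge\frac{\delta|y|}{\kappa+2}.$$
A path of length at least $2Q$ on fewer than $Q$ states decomposes into a simple path and simple cycles. Each cycle is shorter than $Q$, and their total length exceeds $Q$. So such a path has loss at least $\tau$.

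*Test words.* Starting from the empty word, append $0$ when the current value of $D$ is negative, and $1$ otherwise. Let $f$ be the first word so obtained with $|f|\ge2Q$ and $D(f)\ge0$. Every prefix of $f$ has $D\in[-1,\kappa)$, and $|f|\le2Q+\lceil1/\kappa\rceil\le AQ$.

For each of the $Q^n$ integer tuples with $(i-1)Q<j_i\le iQ$, form the word
$$0^{j_1}f\,0^{j_2-j_1}f\cdots0^{j_n-j_{n-1}}f .$$
Its length is at most $nQ(A+1)\le\min(m,h)$. Extend it to a word with exactly $m$ zeros and $h$ ones, which has weight $-\sigma$. Choose a path with this label and loss less than $2\sigma$.

Let $s$ be the first state of this path. Let $L_i$ be the integer part of the loss accumulated before the $i$-th copy of $f$. By (4), we have $0\le L_1\le\dots\le L_n\le n$, and there is a set $I$ of $n/2$ copies that each have loss less than $\tau$.

For $(i-1)Q<j\le iQ$, define
$$z(j)=\varphi(s)+\kappa j+(i-1)D(f)+L_i .$$
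Call $j$ *rich* if at least $Q$ states have their level in $[z(j)-1,\,z(j)+\kappa+2]$. For $i\in I$, the $i$-th copy visits at least $Q$ states, and their levels all lie in the interval of $j_i$. So $j_i$ is rich.

*Counting.* There are at most $N\cdot4^n\cdot2^n\le16^n$ choices of $(s,L,I)$. Fix one. The function $z$ is then determined, and $z(j+1)\ge z(j)+\kappa$. Each state therefore lies in at most $A$ of the intervals, so at most $AN/Q$ integers $j$ are rich.

The ranges of the $j_i$ are disjoint. By the inequality of arithmetic and geometric means, the number of tuples in which $j_i$ is rich for all $i\in I$ is at most
$$\Big(\frac{2AN}{nQ}\Big)^{n/2}Q^{n/2}=\Big(\frac{2AN}n\Big)^{n/2}.$$
Thus $Q^n\le16^n(2AN/n)^{n/2}$, which gives
$$N\ge\frac{nQ^2}{512A}\ge\frac{\lambda\,mQ}{1024A}.\qquad∎$$

### Proof of the lower bound in Theorem 3.10

In a flexible system, $D(u)$ and $D(v)$ may have the same sign, so $u$ and $v$ may be unable to hold $D$ near one level. We use a different count, which resembles the counting bound for universal sets in [16].

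**Lemma B.2.** Let $E,Z\subset\mathbb R$ be finite and nonempty, with $|E|\le2^r$. Suppose that the elements of $E$ have the same sign and are at least $\eta>0$ apart. Suppose that for every $(e_1,\dots,e_r)\in E^r$ there are $x_0,\dots,x_r\in Z$ such that the losses $x_t-x_{t-1}-e_t$ are nonnegative and have sum at most $r\eta$. Then $|Z|\ge r(|E|/22-1)$.

*Proof.* If the elements of $E$ are positive, then $(x_t)$ is increasing. If they are negative, replace $x_t$ by $\min_{i\le t}x_i$. This makes the sequence monotone, keeps the losses nonnegative, and does not increase their sum.

The sequence $(x_t)$ and the integers $\lfloor(x_t-x_{t-1}-e_t)/\eta\rfloor$ determine $(e_t)$. These integers are nonnegative and have sum at most $r$. Hence
$$|E|^r\le\binom{2r}r\binom{|Z|+r}{r+1}\le4^r\Big(\frac{e(|Z|+r)}{r+1}\Big)^{r+1}.$$
Since $|E|\le2^r$, we get $e(|Z|+r)/(r+1)\ge|E|/8$. Finally, $8e<22$. ∎

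Let $\mathcal T$ be a certificate with $N$ states. Fix $\varepsilon\in(0,1/20)$, put $\ell=\lceil m^\varepsilon\rceil$, and let $m$ be large. We prove that
$$N=\Omega\big(m^{3/2}\sigma^{-1/2}\ell^{-10}\big),\tag{5}$$
which suffices because $\varepsilon$ is arbitrary.

*Parameters.* Choose $n=\Theta(\ln m)$ with $K\theta^n\le m^{-3}$, and take $u,v,z_\pm$ in $G_n$ as in Definition 3.8. After replacing them by powers, we may assume that their lengths lie in $[n,\ell]$. Then $u$ and $v$ end with the same word $y$ of length $n$. By symmetry, assume $|D(u)|\ge|D(v)|$.

Since $\kappa$ is of Roth type, all integer pairs $(a,b)\ne(0,0)$ satisfy
$$|\kappa a-b|\ge\frac1{\ell B}\qquad\text{whenever }|a|\le B\text{ and }1\le B\le m.\tag{6}$$
Let $Q=\lfloor\ell^{-5}\sqrt{m/\sigma}\rfloor$. If $Q<7$, then (5) follows from Theorem 3.3. Otherwise put
$$r=\Big\lfloor\frac m{Q\ell^5}\Big\rfloor,\qquad\eta=\frac1{4Q\ell^2}.$$
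Then $r\ge\sqrt m/2$, so $Q^2\le2^r$. Also
$$r\eta\ge\frac m{8Q^2\ell^7}\ge\sigma\ell^2.\tag{7}$$

*Test words.* A *stretch* is a word $u^iv^j$ with $2Q\le i<3Q$ and $0\le j<Q$. Let $S$ be any concatenation of $r$ stretches, so that $|S|\le4m/\ell^4$. The vector
$$(m,\kappa m)-(|Su|_0,|Su|_1)$$
has positive entries and slope $\kappa+O(\ell^{-4})$. By (6), the count vector of $z_+$ has slope at most $\kappa-\ell^{-3}$. That of $z_-$ has slope at least $\kappa+\ell^{-3}$, possibly infinite. So the displayed vector is a nonnegative combination of these two count vectors.

Round the two coefficients down to integers $a$ and $b$. There are then integers $i',j'\ge0$ with $i'+j'\le\sigma+2\ell$ such that
$$w_S=S\cdot z_+^a\,z_-^b\,0^{i'}1^{j'}u$$
has exactly $m$ zeros and $h$ ones. Call the part after $S$ the *closing word* of $S$.

*Weights.* The pieces are the stretches and the closing words. They all end with $y$. For a piece $p$, let $\nu(p)$ count the occurrences in $yp$ of costly words of length $n+1$, and put
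$$\omega(p)=D(p)-m^{-3}|p|-K\nu(p).$$
By Lemma A.1, a concatenation $w$ of pieces has weight at most $D(w)-\operatorname{cost}(w)=W(w)/\beta$. This is negative if $w$ labels a closed walk of $\mathcal T$. So Lemma B.1 applies.

A stretch is a closed walk of $G_n$ at $y$, so it has $\nu=0$. In a closing word, a costly factor must overlap the padding $0^{i'}1^{j'}$ or one of a bounded number of junctions, so $\nu=O(\sigma+\ell)$. Since $D(w_S)=-\sigma$, the weight of $w_S$ is at least $-O(\sigma+\ell)$, which exceeds $-\sigma\ell^2$. By Lemma B.1 and (7), every $S$ labels a path with loss at most $r\eta$.

*Separation.* The count vectors of $u$ and $v$ are linearly independent. The count vectors of two different stretches therefore differ by a nonzero integer vector, with entries of absolute value at most $2Q\ell$. By (6), their values of $D$ differ by at least $2\eta$.

All these values have the sign of $D(u)$ and absolute value at least $\ell^{-2}$. On a stretch, $0\le D-\omega\le m^{-2}$. So the weights of the stretches form a set $E$ of $Q^2$ numbers of the same sign that are at least $\eta$ apart.

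Apply Lemma B.2 with $Z$ the set of levels of the states. Since $Q\ge7$, it gives
$$N\ge r\Big(\frac{Q^2}{22}-1\Big)\ge\frac{rQ^2}{44}=\Omega\Big(\frac{mQ}{\ell^5}\Big),$$
which is (5). ∎

## C Two-dimensional systems

### Proof of Theorem 4.1

The quantities $W$, $\kappa$ and $N$ are invariant under a simultaneous change of basis. We use the identities
$$\operatorname{tr}M=\operatorname{tr}(M\Phi_0)=\operatorname{tr}(M\Phi_1)=0.\tag{8}$$

**Case $\det M>0$.** In a suitable real basis, $M$ is a nonzero antisymmetric matrix. By (8), $\Phi_0$ and $\Phi_1$ are then symmetric. They have no common eigenvector, since they do not commute.

In the Euclidean norm, the matrices of Lemma A.1 satisfy $\|\Psi_a\|=\operatorname{sr}(\Psi_a)\le1$. Their Perron eigenvalues are strictly dominant and belong to different directions, so $\|\Psi_0\Psi_1\|<1$. Occurrences of $01$ are disjoint. Hence $\operatorname{cost}(w)$ is at least $-\beta^{-1}\ln\|\Psi_0\Psi_1\|$ times their number per period.

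Thus $01$ is costly, and so is $10$, which occurs equally often. The graph $G_1$ has only loops, so the system is rigid and Theorem 3.9 applies.

**Case $\det M=0$.** Two $2\times2$ matrices with a singular commutator have a common eigenvector [17]. Take a common right eigenvector. If it can be chosen positive, it is the Perron vector of both matrices. Otherwise it is orthogonal to both left Perron vectors, which therefore coincide. In either case
$$\operatorname{sr}(\Phi_w)=\operatorname{sr}(\Phi_0)^{|w|_0}\operatorname{sr}(\Phi_1)^{|w|_1}.$$
So the system has the same certificates as a scalar system, and Corollary 3.5 applies.

**Case $\det M<0$.** We show that the system is flexible. Steps 2 and 3 follow the uncrossing argument of Aubry–Mather theory [18].

*Step 1: a normal form.* Choose a basis with $M=\operatorname{diag}(\xi,-\xi)$, where $\xi\ne0$. By (8), each $\Phi_a$ has equal diagonal entries. They are positive, because the trace is. The off-diagonal entries have positive product, because the eigenvalues are real and distinct.

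The left eigendirections of $\Phi_a$ thus have slopes $\pm t_a$, where the dominant slope $t_a$ has the sign of the off-diagonal entries. We have $|t_0|\ne|t_1|$, since the matrices do not commute.

If $t_0t_1<0$, then dominant and non-dominant directions alternate around the projective line. This is impossible: in the original basis, the dominant directions lie in the arc of positive vectors and the others lie outside it. So all four off-diagonal entries have the same sign. After conjugating by $\operatorname{diag}(1,-1)$ if necessary, both matrices are strictly positive and $M$ is still diagonal.

*Step 2: supermodularity.* Let $F(w)$ be the logarithm of the sum of the entries of $\Phi_w$. Fix words $p_1,p_2,p_3$, and put $x=(1,1)\Phi_{p_1}$ and $y=\Phi_{p_3}(1,1)^\top$. The four numbers $\exp F(p_1bp_2b'p_3)$, with $b,b'\in\{01,10\}$, are the entries of
$$\begin{pmatrix}x\Phi_{01}\\x\Phi_{10}\end{pmatrix}\Phi_{p_2}\begin{pmatrix}\Phi_{01}y&\Phi_{10}y\end{pmatrix}.$$
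In the first factor, subtracting the second row from the first leaves $xM=\xi(x_1,-x_2)$ above a positive row. So its determinant has the sign of $\xi$. The same holds for the last factor, and $\det\Phi_{p_2}>0$. The product therefore has positive determinant, that is,
$$F(p_101p_201p_3)+F(p_110p_210p_3)>F(p_101p_210p_3)+F(p_110p_201p_3).\tag{9}$$

Describe a word by its height function $H(t)$, the number of zeros among its first $t$ letters. The words with given letter counts form a distributive lattice under pointwise minimum $\wedge$ and maximum $\vee$. A covering step replaces a factor $10$ by $01$, and two different steps from the same word act on disjoint factors. So (9) is the supermodular inequality on each elementary square of the lattice. Summing over squares gives
$$F(H\wedge H')+F(H\vee H')\ge F(H)+F(H').\tag{10}$$

Now fix integers $0<i<L$. Let $\mathcal H$ be the set of functions $H:\mathbb Z\to\mathbb Z$ with increments in $\{0,1\}$ and $H(t+L)=H(t)+i$. Write $W(H)$ for the value of $W$ on one period.

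Restrict $H$ to $[0,jL]$ and clamp it between $\max(0,t-j(L-i))$ and $\min(t,ji)$. The result describes a word of length $jL$ with $ji$ zeros. Clamping commutes with $\wedge$ and $\vee$. It changes $H$ only within a distance of the endpoints that is independent of $j$. By (1), the resulting word has $F=jW(H)+O(1)$. Letting $j\to\infty$ in (10) gives
$$W(H\wedge H')+W(H\vee H')\ge W(H)+W(H')\qquad(H,H'\in\mathcal H).\tag{11}$$

*Step 3: balanced maximizers.* Up to additive constants, $\mathcal H$ is finite. Among the maximizers of $W$, choose $H$ for which the variance of $H(t)-it/L$ over a period is least. For integers $a,b$, the translate $H'(t)=H(t+a)-b$ is a maximizer with the same variance.

Suppose that $H'-H$ takes both signs. By (11), $H\wedge H'$ and $H\vee H'$ are maximizers. After subtracting $it/L$, this pair has the same sum of means and the same sum of mean squares as the pair $H,H'$. Its two means are strictly further apart. So its total variance is smaller, which contradicts the choice of $H$.

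Hence, for each $a$, the values of $H(t+a)-H(t)$ differ by at most one. The periodic word is therefore *balanced*: factors of equal length have numbers of zeros that differ by at most one.

*Step 4: flexibility.* By Step 3, the words $w_j$ in Lemma A.2 can be chosen so that their periodic repetitions are balanced. The measure $\mu$ is then supported on balanced sequences in which zeros have the irrational frequency $1/(1+\kappa)$. These sequences form a Sturmian shift, which is minimal and has exactly $n+1$ factors of length $n$ [19]. By minimality, all its factors have positive measure, and so they are critical.

They form a strongly connected subgraph of $G_n$ with $n+1$ vertices. By Lemma A.2, this subgraph contains simple cycles with $D(z_+)>0>D(z_-)$, which have different proportions of zeros. Lemma A.3 gives $u$ and $v$ of length at most $2n+2$. The system is flexible, and Theorem 3.10 completes the proof. ∎
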